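\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\A{\mathcal{A}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\phi{\varphi}
\def\eps{\varepsilon}
\def\true{\mathsf{True}}
\def\false{\mathsf{False}}
\def\opt{\mathrm{opt}}
\def\lead{\mathrm{lead}}
\def\nx{{\bigcirc}}
\newcommand{\jump}[1]{\langle #1\rangle}
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{On the Exponential Gap between On-the-Fly and Minimal B\"uchi Automata for LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how close a translation from LTL to B\"uchi automata can come to the minimal automaton. Take any translator that works in polynomial space, as on-the-fly constructions do, and any $\eps>0$. For every sufficiently large $n$ we give a formula with $n$ distinct subformulas that has a B\"uchi automaton with polynomially many states, but on which the translator outputs at least $2^{(1-\eps)n}$ states. The polynomial depends on the translator and on $\eps$. No complexity assumption is needed, and the exponent is essentially the best possible, since $O(n2^n)$ states always suffice. We also prove that deciding whether a formula has a B\"uchi automaton with at most $k$ states, for $k$ in binary, is EXPSPACE-complete. It is EXPSPACE-hard even to distinguish a minimum of at most $2^{n^\eps}$ states from one of at least $2^{(1-\eps)n}$. The lower bounds hold over one fixed set of atomic propositions, and already for Until-free and for Release-free formulas.
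\end{abstract}

\section{Introduction}\label{sec:intro}

Automata-based model checking begins by turning a formula of Linear Temporal Logic (LTL) into a B\"uchi automaton~\cite{VW94}. This automaton is then multiplied with the system, so three decades of work have gone into making it small. Many constructions work \emph{on the fly}, like the tableau of Gerth et al.~\cite{GPVW95}: a state is a short object, such as a set of subformulas, and its successors are computed on demand. Li et al.~\cite{Li12} recast this approach in terms of a disjunctive normal form (DNF), aiming at a precise bound on the exponent. For $n$ subformulas they state a bound of $2^{2n+1}$ states. It drops to $2^{n+1}$ for Until-free and for Release-free formulas, where the transition system of the normal form already is the automaton.

In the worst case the exponent is $n$. The formula $G(\neg a\vee X^La)$ needs $2^L$ states, and $O(n2^n)$ states always suffice~\cite{GO01}. But the optimizations built into translators have another purpose, which is to find a small automaton when there is one. Write $\opt(\lambda)$ for the least number of states of a B\"uchi automaton for $\lambda$. Can a translator guarantee any saving in the exponent when $\opt(\lambda)$ is small?

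There is reason for hope. Equivalence of LTL formulas is decidable in polynomial space~\cite{SC85}. So within polynomial space a translator can recognize every redundant subformula, and every pair of states labelled by equivalent formulas. It can even find a minimal automaton by exhaustive search, as long as that automaton is small enough for its memory.

In this paper we show that, up to a polynomial, exhaustive search gives the only guarantee of this kind. Let $0<\eps<1$, and let $n$ count distinct subformulas.

\begin{enumerate}
\item For every polynomial-space translator and every sufficiently large $n$, there is a formula with $\opt(\lambda)\le n^{O(1)}$ on which the translator outputs at least $2^{(1-\eps)n}$ states. The degree of the polynomial depends on the translator and on $\eps$. More generally, a translator with space $S(n)$ fails in this way on a formula with $\opt(\lambda)\le S(n)^{O(1)}$, whenever $n\le S(n)\le 2^{\delta n}$ for a constant $\delta>0$ depending on $\eps$ (Theorem~\ref{thm:space}). These statements are unconditional.
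\item Deciding whether $\opt(\lambda)\le k$, for $k$ in binary, is EXPSPACE-complete. It is EXPSPACE-hard to distinguish $\opt(\lambda)\le2^{n^\eps}$ from $\opt(\lambda)\ge 2^{(1-\eps)n}$ (Theorem~\ref{thm:complete}). So exponential time does not help either, unless $\mathrm{EXPTIME}=\mathrm{EXPSPACE}$.
\end{enumerate}

Both results hold for Until-free formulas and for Release-free formulas. Thus no polynomial-space translator improves the exponent of the simple $2^{n+1}$ construction by a constant factor, even under the promise that an automaton of a suitable polynomial size exists. Allowing the translator to use generalized B\"uchi, Rabin, Streett or Muller acceptance makes no difference.

The obstacle to such a proof is that a short formula cannot check a computation that uses exponential space. If it could, satisfiability would be EXPSPACE-hard. Our formula checks only a few tape cells, chosen by the roots of a polynomial that is read from the end of the word. A small automaton exists exactly when \emph{every} candidate computation has an error in \emph{some} cell, because the address of that cell can then serve as the key of a hash function.

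\subsubsection*{Related Work}
Translations have been improved by rewriting the formula, tightening the tableau and reducing the automaton by simulation~\cite{EH00,SB00}, and by passing through alternating automata~\cite{GO01,BKRS12}. Somenzi and Bloem~\cite{SB00} give a procedure that is optimal within a certain class of procedures. Cicho\'n et al.~\cite{CCJ09} determine minimal automata for particular families of formulas. Ehlers and Finkbeiner~\cite{EF10} use a SAT solver to shrink the output of translators beyond what simulation achieves. We know of no earlier result that limits all polynomial-space translators. For the problem of computing $\opt(\lambda)$, the only lower bound we know is the PSPACE-hardness inherited from satisfiability, and that is no obstacle to these translators.

The closest lower bounds concern explicitly given finite automata. Jiang and Ravikumar~\cite{JR93} prove that finding a minimal nondeterministic automaton for a deterministic one is PSPACE-complete. From them we take the idea that states can be saved exactly when a union of languages is universal. Approximating this minimum is hard under cryptographic assumptions~\cite{GS07} and under $\mathrm P\ne\mathrm{NP}$~\cite{GH07,CHHK14}. These results do not transfer directly to LTL, since a formula cannot follow an arbitrary succinctly described automaton unless the run is written into the word.

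We also use several standard devices: guessing an error in a computation~\cite{MS72}, describing a linear-space machine in LTL~\cite{SC85}, polynomial fingerprints for equality (see~\cite{KN97}), fooling sets~\cite{Bir92}, monotone simulation of negation on words of fixed weight~\cite{Ber82}, and diagonalization against space-bounded machines~\cite{SHL65}.

\subsubsection*{Organization of the paper.}
Section~\ref{sec:example} explains the idea on an example. Section~\ref{sec:pre} defines automata, formulas and translators. Section~\ref{sec:construction} builds the hard formulas and derives the two results. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes. The proofs of the auxiliary statements are in the appendix.

\section{A Running Example}\label{sec:example}

Consider words made of a table of symbols, written row by row, followed by two bit strings $x$ and $y$ of length $L$. The table is meant to be an accepting computation of some machine, with one configuration per row. A column is \emph{faulty} if two consecutive entries in it violate the rules of the machine. The columns are indexed by the elements of a finite field of characteristic two.

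Cut $x\oplus y$ into $r$ blocks of length $\ell$, and read the first nonzero block as a polynomial. Its roots are the \emph{selected} columns. For instance, let $r=2$, $\ell=4$ and
\[
x=1010\;1100,\qquad y=1010\;1010,\qquad x\oplus y=0000\;0110 .
\]
The polynomial is $t+t^2$, so the columns $0$ and $1$ are selected. Our property is:
\begin{center}
\emph{$x=y$, or some selected column is faulty.}
\end{center}

A short formula can express this, however wide the table is. It compares $x$ with $y$ using $X^L$. If they differ, fewer than $\ell$ columns are selected. In the example, the entry below a selected entry is simply the second selected entry after it, and a formula can count that far.

Suppose the machine accepts. Then some table has no faulty column. After this table the property says just $x=y$, so an automaton has to remember all of $x$.

Suppose the machine does not accept. Then every table has a faulty column. If $x=y$, the polynomial is zero and all columns are selected. Hence the alternative ``$x=y$'' is redundant. An automaton can now guess a column $t$, check that it is faulty, and check that it is selected. For the last step it needs only the values at $t$ of the $r$ blocks of $x$, and one bit of $x$. This is far less than $x$ itself.

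When $r$ is large, almost all subformulas belong to the chain $Xa,X^2a,\ldots,X^La$. This will give the exponent $(1-\eps)n$.

\section{B\"uchi Automata, LTL and Translators}\label{sec:pre}

\subsection{B\"uchi Automata}
An \emph{automaton} over $\Sigma$ has a finite set of states, a set of initial states, a nondeterministic transition relation, and an acceptance condition that depends only on the set of transitions that a run takes infinitely often. All the usual conditions are of this kind. In a \emph{B\"uchi automaton}, a run accepts if it visits a given set of states infinitely often.

\subsection{Linear Temporal Logic}
As in~\cite{Li12}, formulas are in negation normal form:
\[
\phi ::= a\mid\neg a\mid\phi\wedge\phi\mid\phi\vee\phi\mid X\phi\mid\phi\,U\,\phi\mid\phi\,R\,\phi\qquad(a\in AP).
\]
They are interpreted on infinite words over $\Sigma=2^{AP}$ in the usual way. In particular, $\phi\,R\,\psi$ says that $\psi$ holds up to and including the first position satisfying $\phi$, or forever if there is none. We put $\true=a\vee\neg a$, $\false=a\wedge\neg a$ and $G\phi=\false\,R\,\phi$. A formula is \emph{Until-free} or \emph{Release-free} if it does not contain $U$ or $R$, respectively.

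We write $|\phi|$ for the number of distinct subformulas of $\phi$. The \emph{length} of $\phi$ is the number of nodes of its syntax tree. Algorithms receive a formula as the list of its subformulas. Our hard formulas have polynomial length, so they could equally be given as strings.

\subsection{Translators}
\begin{definition}[Translator]
A \emph{translator} for a class of formulas is a deterministic Turing machine that, given a formula of the class, writes an equivalent automaton on a write-only tape, listing its states one by one, and halts. It \emph{works in space $S$} if it uses at most $S(n)$ work cells on formulas with $n$ subformulas.
\end{definition}

The output is not charged to the work space, so it may be exponentially large.

\begin{definition}[On-the-fly construction]
An \emph{on-the-fly construction} assigns to each formula an equivalent automaton whose states are strings of polynomial length. Given the formula, it must be decidable in polynomial space whether a string is a state, whether it is initial, whether a triple is a transition, and which acceptance marks a state or transition carries. The output of the construction is the reachable part of this automaton.
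\end{definition}

This describes the tableau and the DNF construction. By Savitch's theorem~\cite{Sav70}, the reachable states can be listed in polynomial space. So every on-the-fly construction gives a polynomial-space translator. The following upper bound is routine.

\begin{proposition}\label{prop:upper}
A minimal B\"uchi automaton for $\lambda$ can be computed in space polynomial in $|\lambda|+\opt(\lambda)+|\Sigma|$. In particular, it can be computed in exponential space.
\end{proposition}

\section{Construction of the Hard Formulas}\label{sec:construction}

Throughout this section $v$ is a bit string of length $m\ge2$. We use three more parameters: an even \emph{group length} $c$, a \emph{block length} $\ell\le2^m$ that is a multiple of $c$, and a \emph{number of blocks} $r$. We put $L=r\ell$. Later $c$ and $r$ will depend only on $\eps$. Constants hidden in $O(\cdot)$ are absolute unless a subscript says otherwise, and logarithms are binary.

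\subsection{Tables and Selected Columns}

Fix a decidable prefix-free coding $\code{\M}$ of deterministic Turing machines, and a one-tape universal machine $\M_0$. On an input $v$ that starts with $\code{\M}$, the machine $\M_0$ simulates $\M$ on the whole of $v$. It uses $O_{\M}(s+|v|)$ cells if $\M$ uses $s$ cells. Let
\[
D=\{v\mid \M_0\text{ accepts }v\text{ within }2^{|v|}-2\text{ cells}\}.
\]
We encode its computations by tiles. The data are a finite set $\Theta$ of tiles, some of which are \emph{final}, two relations $H,V\subseteq\Theta^2$, and for each $v$ an initial row $\rho_v$.

\begin{definition}[Table]
A \emph{row} is a word $\rho\in\Theta^{2^m}$ whose consecutive tiles are related by $H$. Its positions $0,\ldots,2^m-1$ are the \emph{columns}. A \emph{table} is a sequence of rows $\rho_1,\ldots,\rho_q$ that has $\rho_1=\rho_v$ and contains a final tile. Column $t$ is \emph{faulty} if $(\rho_j[t],\rho_{j+1}[t])\notin V$ for some $j<q$.
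\end{definition}

\begin{lemma}\label{lem:tables}
The set $D$ is EXPSPACE-hard. There is a fixed choice of $\Theta$, $H$, $V$ and final tiles, and there are rows $\rho_v$ with $\rho_v[t]$ computable from $v$ and $t$ in space $O(m)$, such that $v\in D$ iff some table has no faulty column.
\end{lemma}

Let $\mathbb F$ be the field with $2^m$ elements, represented modulo the lexicographically first irreducible binary polynomial of degree $m$. Through their binary digits, we identify the columns with the elements of $\mathbb F$. A block $z=z_0\ldots z_{\ell-1}\in\{0,1\}^\ell$ defines the polynomial $z(t)=\sum_{i<\ell}z_it^i$, where $t^0=1$. For $x\in\{0,1\}^L$ we write $x^1,\ldots,x^r$ for its blocks.

\begin{definition}[Selected column]
For $x,y\in\{0,1\}^L$, let $\lead(x,y)$ be the first nonzero block of $x\oplus y$, or the zero block if $x=y$. Column $t$ is \emph{selected} if it is a root of $\lead(x,y)$.
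\end{definition}

\begin{lemma}\label{lem:select}
If $x=y$, all columns are selected. If $x\ne y$, fewer than $\ell$ are. Moreover, $t$ is selected iff one of the following holds:
\begin{enumerate}
\item $x^i(t)=y^i(t)$ for all $i\le r$;
\item for some $j$ we have $x^j\ne y^j$, and $x^i(t)=y^i(t)$ for all $i\le j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $x=y$ is clear. Otherwise let $j^*$ be the first block in which $x$ and $y$ differ. Then $\lead(x,y)$ is a nonzero polynomial of degree less than $\ell$, so it has fewer than $\ell$ roots. Column $t$ is a root iff $x^{j^*}(t)=y^{j^*}(t)$. This equation gives condition 2 with $j=j^*$. Conversely, either condition includes this equation, since $j^*\le j$ in condition 2.\qed
\end{proof}

Note that an automaton using condition 2 does not have to verify that block $j$ is the \emph{first} in which the strings differ.

\subsection{The Languages}

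The formula will have no room for field arithmetic, so we write the powers of each column into the word. For $1\le s\le m$, let $g_{t,s}\in\{0,1\}^\ell$ list the $s$-th coordinates of $t^0,\ldots,t^{\ell-1}$. Then
\begin{equation}\label{eq:root}
z(t)=0\quad\text{iff}\quad\bigoplus_{i<\ell}\bigl(z_i\wedge g_{t,s}[i]\bigr)=0\ \text{ for all }s.
\end{equation}
Define the word
\[
o=\prod_{t=0}^{2^m-1}\Bigl(\rho_v[t]\ \ \sharp\, g_{t,1}\ \ \sharp\, g_{t,2}\ \cdots\ \sharp\, g_{t,m}\Bigr).
\]
To make $o$ checkable, we embed it in the history of a machine that prints it. We call this history the \emph{scaffold}.

\begin{lemma}[Scaffold]\label{lem:scaffold}
There are a fixed alphabet $\Delta$, some of whose letters have a label in $\Theta\cup\{\sharp,0,1\}$, an unlabelled letter $d_0\in\Delta$ and a map $f:\Delta^3\to\Delta$ with the following property. For all $v$ and $\ell$ there are $\kappa=O(m)$ and $\sigma\in\Delta^*$, with $4\le2\kappa\le|\sigma|\le2^{O(m)}$, such that:
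\begin{enumerate}
\item the labels occurring in $\sigma$ spell $o$;
\item $d_0$ is the first letter of $\sigma$ and occurs nowhere else in it;
\item the word $\sigma^\omega=w_0w_1\ldots$ satisfies $w_{i+\kappa+1}=f(w_i,w_{i+1},w_{i+2})$ for all $i\ge0$;
\item $w_0\ldots w_\kappa$ is computable in time polynomial in $m$.
\end{enumerate}
\end{lemma}

Our words use three kinds of letters.
\begin{itemize}
\item The \emph{scaffold letters} are those of $\Delta$, except that each letter labelled by a tile is paired with a further, arbitrary tile. Such a pair is a \emph{cell}, and the further tile is its \emph{content}.
\item A \emph{tail letter} consists of a data bit $a$ and three flags $\p{left}$, $\p{blk}$, $\p{grp}$.
\item There is one \emph{end letter} $e$.
\end{itemize}
The set $AP$ has one proposition for each scaffold letter, together with $\p{tail}$, $a$, $\p{left}$, $\p{blk}$, $\p{grp}$ and $e$. The letters above form a subset $\Gamma$ of $\Sigma=2^{AP}$ in the obvious way. Note that $AP$ depends on none of the parameters.

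For a row $\rho$, let $\sigma[\rho]$ be $\sigma$ with the content $\rho[t]$ put into the cell of column $t$, for each $t$. Let $B\subseteq\{0,1\}^c$ be the set of words with exactly $c/2$ ones. For $x,y\in B^{L/c}$, let $\tau(x,y)$ consist of $2L$ tail letters whose data bits spell $xy$, followed by $e$. The flag $\p{left}$ holds on the first $L$ letters. The flags $\p{blk}$ and $\p{grp}$ hold on the first letter of each block of $\ell$ letters and of each group of $c$ letters, respectively.

\begin{definition}[The languages]\label{def:K}
A finite word is \emph{well formed} if it is
\[
\sigma[\rho_1]\cdots\sigma[\rho_q]\;d_0\;\tau(x,y)
\]
for a table $\rho_1,\ldots,\rho_q$ and $x,y\in B^{L/c}$. It belongs to $K$ if moreover $x=y$ or some selected column is faulty. We put $\K_1=K\Sigma^\omega$, and we let $\K_2$ be the union of $\K_1$ with the set of infinite words in which $e$ never holds.
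\end{definition}

The next two lemmas make the two cases of the running example precise.

\begin{lemma}[Large automata]\label{lem:large}
If $v\in D$, then every automaton for $\K_1$ or $\K_2$ has at least $|B|^{L/c}$ states.
\end{lemma}
\begin{proof}
Take a table without faulty columns, and put $w=\sigma[\rho_1]\cdots\sigma[\rho_q]d_0$. Then $w\tau(x,y)e^\omega$ is in the language iff $x=y$. For each $x\in B^{L/c}$, fix an accepting run on $w\tau(x,x)e^\omega$, and let $s_x$ be its state after $|w|+L$ letters. If $s_x=s_y$, then the beginning of the run for $x$ and the rest of the run for $y$ form an accepting run on $w\tau(x,y)e^\omega$. Hence $x=y$.\qed
\end{proof}

\begin{lemma}[Small automata]\label{lem:small}
If $v\notin D$, then $\K_1$ and $\K_2$ have B\"uchi automata with $2^{O_{c,r}(m)}$ states.
\end{lemma}
\begin{proof}
Every table has a faulty column, and all columns are selected when $x=y$. So a well-formed word is in $K$ iff some selected column is faulty. A nondeterministic finite automaton checks this with three components.

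The first is deterministic and checks that the word is well formed. Before the tail it stores its position in $\sigma$, the content of the previous cell, whether it is in the first row, and whether it has seen a final tile. In the tail it stores its position and the number of ones in the current group. This takes $O(|\sigma|+cL)$ states. The other components may use the stored position.

The second guesses a column $t$ at the start. It stores the latest content of that column and whether it has seen a violation of $V$ there. It accepts if it has. This takes $O(2^m)$ states.

The third guesses $p\in\{0,\ldots,L-1,\infty\}$. While reading the tail it accumulates the $r$ field elements $x^i(t)+y^i(t)$ and, if $p\ne\infty$, the bit $x_p\oplus y_p$. For $p=\infty$ it accepts if all $r$ elements are zero. For $p\ne\infty$ it accepts if the bit is $1$ and the elements are zero for all blocks up to and including the one containing $p$. By Lemma~\ref{lem:select}, some guess of $p$ succeeds iff $t$ is selected. This takes $O(L2^{rm})$ states.

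Since $L\le r2^m$, the product has $2^{O_{c,r}(m)}$ states. Letting the successful transitions on $e$ enter an accepting sink gives a B\"uchi automaton for $\K_1$. For $\K_2$, add an initial accepting state that loops on all letters without $e$.\qed
\end{proof}

\subsection{The Formulas}

We first describe $K$ in a small logic on finite words, and then compile the description into either fragment. Call a finite word over $\Sigma$ \emph{terminated} if $e$ holds at its last position and nowhere else.

\begin{definition}[Jump formulas]
\emph{Jump formulas} are built from the propositions and an atom $\p{diff}$ by $\neg$, $\wedge$, $\vee$ and the operator $\jump{\gamma}\psi$. They are evaluated at positions of terminated words. The formula $\jump{\gamma}\psi$ holds if some strictly later position satisfies the \emph{guard} $\gamma$, and the first such position satisfies $\psi$. The atom $\p{diff}$ is interpreted on well-formed words only. It holds exactly at the positions carrying a bit $x_i$ with $x_i\ne y_i$.
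\end{definition}

We abbreviate $\nx\psi=\jump{\true}\psi$, $\Diamond\psi=\psi\vee\jump{\psi}\true$ and $\Box\psi=\neg\Diamond\neg\psi$. An exponent on $\nx$ or $\jump{\gamma}$ denotes iteration. The \emph{guard depth} of a formula is the largest number of guards that enclose one occurrence of an atom. Any set of letters is described by a propositional formula of constant size. Thus $\p{cell}$ describes the cells, a tile $\theta$ the cells with content $\theta$, and $\sharp$, $\p{bit}$, $\p{one}$ the letters with label $\sharp$, with label $0$ or $1$, and with label $1$.

\begin{lemma}[Compilation]\label{lem:compile}
For each jump formula $\psi$, and for each of the two fragments, one can construct LTL formulas $\psi^+$ and $\psi^-$ in that fragment with the following property. Let $u$ be terminated, and well formed if $\psi$ contains $\p{diff}$. Let $\xi\in\Sigma^\omega$. At every position of $u$, the word $u\xi$ satisfies $\psi^+$ iff $u$ satisfies $\psi$, and satisfies $\psi^-$ iff $u$ does not. Moreover,
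\[
|\psi^+|\le L+O(|\psi|)+O_c(1).
\]
For fixed $c$ and bounded guard depth, $\psi^+$ is computable as a string in time polynomial in $L$ and the length of $\psi$.
\end{lemma}

The coefficient of $L$ is one. This is the reason for using groups of fixed weight: they let us express $X^L\neg a$ without a second chain of Next formulas.

\begin{lemma}[Format]\label{lem:form}
There is a jump formula $\f{Form}$ without $\p{diff}$ that holds at the first position of a terminated word iff the word is well formed. It has $O(\ell+m)+O_{c,r}(1)$ subformulas and bounded guard depth. For fixed $c$ and $r$ it is computable as a string in time polynomial in $\ell+m$.
\end{lemma}

It remains to express the condition of Definition~\ref{def:K}. For $0\le i<\ell$ and $0\le\mu<\ell$ define
\begin{align*}
\f{Z}_i&=\Bigl\langle \p{blk}\wedge\bigvee_{j<\ell}\nx^j\p{diff}\Bigr\rangle\,\nx^i\p{diff},\\
\f{Odd}&=\bigoplus_{i<\ell}\bigl(\f{Z}_i\wedge\jump{\p{bit}}^{i+1}\p{one}\bigr),\\
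\f{Sel}&=\p{cell}\wedge\neg\jump{\p{cell}\vee(\sharp\wedge\f{Odd})}\,\sharp,\\
\f{Cnt}_0&=\jump{\f{Sel}\vee d_0}\,d_0,\qquad
\f{Cnt}_{\mu}=\jump{\f{Sel}\vee d_0}\,(\f{Sel}\wedge\f{Cnt}_{\mu-1})\quad(\mu\ge1),\\
\f{Bad}_\mu&=\f{Sel}\wedge\bigvee_{(\theta,\theta')\notin V}\bigl(\theta\wedge\jump{\f{Sel}}^{\mu}\theta'\bigr),\\
\f{Test}&=\neg\Diamond\p{diff}\ \vee\bigvee_{1\le\mu<\ell}\bigl(\f{Cnt}_\mu\wedge\Diamond\f{Bad}_\mu\bigr).
\end{align*}
The parity in $\f{Odd}$ is written as a balanced binary tree, with $\phi\oplus\psi$ standing for $(\phi\wedge\neg\psi)\vee(\neg\phi\wedge\psi)$.

\begin{lemma}\label{lem:test}
A well-formed word satisfies $\f{Test}$ at its first position iff it is in $K$. The formula has $O(\ell)$ subformulas, bounded guard depth, and length polynomial in $\ell$.
\end{lemma}
\begin{proof}
The first disjunct says $x=y$. So assume $x\ne y$, and let $z=\lead(x,y)$. The guard of $\f Z_i$ holds exactly at the beginnings of the blocks of $x$ that differ from the corresponding blocks of $y$. Hence, at every position before the tail, $\f Z_i$ holds iff $z_i=1$.

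At the letter labelled $\sharp$ that precedes $g_{t,s}$, the formula $\jump{\p{bit}}^{i+1}\p{one}$ reads $g_{t,s}[i]$. So there $\f{Odd}$ computes the parity in~\eqref{eq:root}. The formula $\f{Sel}$ holds at a cell iff no letter labelled $\sharp$ and satisfying $\f{Odd}$ comes before the next cell, or before the end of the word if there is no next cell. By~\eqref{eq:root}, it therefore holds exactly at the cells of selected columns.

Let $\nu$ be the number of selected columns. By Lemma~\ref{lem:select}, $\nu<\ell$. The first row is followed by $d_0$, so $\f{Cnt}_\mu$ holds at the first position iff $\mu=\nu$. If $\nu=0$, then $\f{Test}$ fails, as it should. Let $\nu\ge1$. The same columns are selected in every row. So the $\nu$-th selected cell after a selected cell is the cell of the same column in the next row, and it does not exist if there is no next row. Thus $\Diamond\f{Bad}_\nu$ says that some selected column is faulty.

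For the size, the families $\nx^i\p{diff}$, $\jump{\p{bit}}^i\p{one}$, $\f{Cnt}_\mu$ and $\jump{\f{Sel}}^\mu\theta'$ are chains in which each member adds $O(1)$ subformulas to the previous one. All $\f Z_i$ share one guard with $O(\ell)$ subformulas. The remaining connectives add $O(\ell)$ subformulas. The guard depths of $\f Z_i$, $\f{Sel}$ and $\f{Test}$ are at most $2$, $3$ and $5$, and their lengths are $O(\ell^2)$, $O(\ell^4)$ and $O(\ell^6)$.\qed
\end{proof}

Now let $\psi=\f{Form}\wedge\f{Test}$, and define
\[
\lambda_1=\psi^+\wedge(\true\,U\,e),\qquad\lambda_2=\psi^+\vee(\false\,R\,\neg e),
\]
using the Release-free compilation in $\lambda_1$ and the Until-free one in $\lambda_2$.

\begin{corollary}\label{cor:formula}
The formula $\lambda_i$ defines $\K_i$, for $i=1,2$. There are an absolute constant $k_0$, and a constant $k_1$ depending only on $c$ and $r$, such that
\[
|\lambda_i\wedge\true|\le L+k_0(\ell+m)+k_1 .
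\]
\end{corollary}
\begin{proof}
A word in which $e$ never holds violates $\lambda_1$ and satisfies $\lambda_2$. Any other word is $u\xi$ for a unique terminated $u$, and it satisfies $\lambda_i$ iff it satisfies $\psi^+=\f{Form}^+\wedge\f{Test}^+$. If $u$ is not well formed, $\f{Form}^+$ fails. Otherwise Lemmas~\ref{lem:compile} and~\ref{lem:test} show that $\psi^+$ holds iff $u\in K$. The bound follows from Lemmas~\ref{lem:compile}--\ref{lem:test}.\qed
\end{proof}

\subsection{Central Theorem}

\begin{theorem}[Central Theorem]\label{thm:central}
For every $0<\eps<1$, and for each of the Release-free and Until-free fragments, there are a constant $C$ and an algorithm with the following property. Given a nonempty $v\in\{0,1\}^m$ and a number $n$ with $Cm\le n\le2^m$, the algorithm computes, in time polynomial in $n$, a formula $\lambda(v,n)$ of the fragment over $AP$. This formula has exactly $n$ subformulas and polynomial length, and:
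\begin{enumerate}
\item if $v\notin D$, then $\opt(\lambda(v,n))\le2^{Cm}$;
\item if $v\in D$, then every automaton for $\lambda(v,n)$ has at least $2^{(1-\eps)n}$ states.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an even $c$ with $\log(c+1)\le\eps c/2$. Then $|B|\ge2^c/(c+1)\ge2^{(1-\eps/2)c}$. Choose $r$ with $k_0/(r+k_0)\le\eps/4$. This fixes $k_1$. Take $C\ge4(k_0+k_1+rc)/\eps$ so large that the bound of Lemma~\ref{lem:small} is at most $2^{Cm}$.

Given $v$ and $n$, note that $Cm\le 2^m$ forces $m\ge2$. Let $\ell$ be the largest multiple of $c$ with $(r+k_0)\ell+k_0m+k_1\le n$. Then $\ell\le n\le 2^m$, and
\[
L=r\ell\ \ge\ \frac{r}{r+k_0}(n-k_0m-k_1)-rc\ \ge\ \Bigl(1-\frac\eps4\Bigr)n-(k_0+k_1+rc)m\ \ge\ \Bigl(1-\frac\eps2\Bigr)n .
\]
By Corollary~\ref{cor:formula}, $\lambda_i\wedge\true$ has at most $n$ subformulas. Each further conjunction with $\true$ adds exactly one. Let $\lambda(v,n)$ be the result of padding in this way to $n$ subformulas. The time and length bounds follow from Lemmas~\ref{lem:compile}--\ref{lem:test}.

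Item 1 is Lemma~\ref{lem:small}. For item 2, Lemma~\ref{lem:large} gives at least $2^{(1-\eps/2)L}\ge2^{(1-\eps)n}$ states.\qed
\end{proof}

The two parameters are almost independent. With $n$ exponential in $m$, the small automaton has polynomial size. With $n$ polynomial in $m$, we have a polynomial-time reduction. We now use both ranges.

\subsection{Lower Bounds for Translators}

\begin{theorem}[Space-bounded translators]\label{thm:space}
For every $0<\eps<1$ there is a constant $C'$ with the following property. Let $\T$ be a translator for the Release-free formulas over $AP$, or for the Until-free ones. Suppose it works in space $S$, where $n\le S(n)\le2^{n/C'}$ for all large $n$. Then, for every sufficiently large $n$, there is a formula $\lambda$ of that fragment with $n$ subformulas such that
\[
\opt(\lambda)\le S(n)^{C'}\quad\text{and}\quad\T\text{ outputs at least }2^{(1-\eps)n}\text{ states on }\lambda .
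\]
\end{theorem}
\begin{proof}
By decreasing $\eps$, we may assume that it is rational. Take $C$ from Theorem~\ref{thm:central} and $b\ge2$ such that the algorithm there runs in time $O_\eps(n^b)$, both large enough for either fragment. Put $C'=C(b+2)$.

Let $\M$ be the following machine. Its input $v$ consists of a machine code, some zeros, and a number $n$ in binary. It computes $\lambda(v,n)$ and runs $\T$ on it, counting the states that $\T$ outputs, up to $2^n$. It accepts iff there are fewer than $2^{(1-\eps)n}$. The definition is not circular, since the map $(v,n)\mapsto\lambda(v,n)$ depends on $\M_0$ and $\eps$ but not on $\M$.

For large $n$, put $m=\lceil(b+1)\log S(n)\rceil$. Let $v$ consist of $\code{\M}$, zeros, and $n$ in binary, with total length $m$. There is room for this, as $m\ge3\log n$. We have $n\le2^m$ and $Cm\le C'\log S(n)\le n$, so $\lambda=\lambda(v,n)$ is defined. On input $v$ the machine $\M$ halts and uses $O_{\M}(S(n)^b)$ cells. Since $2^m\ge S(n)^{b+1}$, for large $n$ the simulation by $\M_0$ stays within $2^m-2$ cells. Hence $v\in D$ iff $\M$ accepts $v$.

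Suppose $\M$ accepts $v$. Then $v\in D$, so every automaton for $\lambda$ has at least $2^{(1-\eps)n}$ states. But $\M$ has seen $\T$ output one with fewer, a contradiction. So $\M$ rejects $v$. This means that $\T$ outputs at least $2^{(1-\eps)n}$ states. It also means that $v\notin D$, and therefore $\opt(\lambda)\le2^{Cm}\le S(n)^{C'}$.\qed
\end{proof}

\begin{corollary}[On-the-fly constructions]\label{cor:otf}
Take any polynomial-space translator, or any on-the-fly construction, for either fragment over $AP$, and let $0<\eps<1$. There is a constant $d$ such that, for every sufficiently large $n$, some formula with $n$ subformulas has a B\"uchi automaton with at most $n^d$ states but is translated to an automaton with at least $2^{(1-\eps)n}$ states. Such a formula can be computed in time polynomial in $n$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:space} with $S(n)$ a power of $n$. The proof describes $v$ explicitly.\qed
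\end{proof}

The proof uses the space bound only on the formulas $\lambda(v,n)$. So the corollary also covers translators whose space is polynomial in the length of the formula.

\begin{theorem}[Complexity]\label{thm:complete}
Given an LTL formula $\lambda$ and a number $k$ in binary, deciding whether $\opt(\lambda)\le k$ is EXPSPACE-complete. For every $0<\eps<1$, it is EXPSPACE-hard to distinguish
\[
\opt(\lambda)\le2^{n^\eps}\qquad\text{from}\qquad\opt(\lambda)\ge2^{(1-\eps)n},\qquad\text{where }n=|\lambda| .
\]
Both hardness results hold for the Release-free and for the Until-free formulas over $AP$, also when these are given as strings.
\end{theorem}
\begin{proof}
Membership follows from Proposition~\ref{prop:upper}. For hardness we reduce from the complement of $D$, which is EXPSPACE-hard by Lemma~\ref{lem:tables}. Fix an integer $j\ge1/\eps$; note that $j\ge2$. Map $v$ to $\lambda(v,n)$ with $n=(Cm)^j$. For all large $m$ we have $Cm\le n\le2^m$ and $2^{Cm}\le2^{n^\eps}<2^{(1-\eps)n}$, so Theorem~\ref{thm:central} gives the gap. The finitely many other $v$ are mapped to fixed instances. For the decision problem take $k=2^{Cm}$.\qed
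\end{proof}

\begin{corollary}[Exponential time]\label{cor:time}
For every $0<\eps<1$ the following are equivalent.
\begin{enumerate}
\item Some translator running in time $2^{n^{O(1)}}$ outputs fewer than $2^{(1-\eps)n}$ states on all sufficiently large formulas with $\opt(\lambda)\le2^{n^\eps}$.
\item Some translator running in time $2^{n^{O(1)}}$ always outputs a minimal B\"uchi automaton.
\item $\mathrm{EXPTIME}=\mathrm{EXPSPACE}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly 2 implies 1. A translator as in 1 solves the gap problem of Theorem~\ref{thm:complete} in exponential time, which gives 3. The output of the algorithm of Proposition~\ref{prop:upper} has exponential length, and its $i$-th symbol is computable from $\lambda$ and $i$ in exponential space. Under 3 each symbol is computable in exponential time, which gives 2.\qed
\end{proof}

\section{Discussion}\label{sec:discussion}

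We compare the results with the tableau and DNF constructions and point out their limits.

In both constructions a state records what the rest of the word has to satisfy. On our formulas this amounts to recording $x$. The small automaton records fingerprints of $x$ instead. That automaton is easy to describe, and it accepts only models of the formula, whether or not $v\in D$. What is hard is to know that it accepts \emph{all} models. This is why deciding equivalences between formulas does not help a translator.

Theorem~\ref{thm:space} matches Proposition~\ref{prop:upper} up to a polynomial. Over a fixed alphabet, space polynomial in $n+k$ suffices to translate optimally every formula with $\opt(\lambda)\le k$. For $k$ between a sufficiently large polynomial and $2^n$, space $k^{\Omega_\eps(1)}$ is necessary merely to stay below $2^{(1-\eps)n}$ states on these formulas. In particular, the degree $d$ in Corollary~\ref{cor:otf} has to depend on the translator. We do not know whether it has to depend on $\eps$.

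Three restrictions should be kept in mind. First, the exponent $(1-\eps)n$ refers to the number of distinct subformulas, the measure used in~\cite{Li12}. In terms of the length $N$ of the formula, our lower bound is $2^{N^{\Omega(1)}}$. Second, a tool that stores the whole automaton and reduces it by simulation may use more space than Theorem~\ref{thm:space} allows. If it runs in exponential time, it is covered by Corollary~\ref{cor:time}, under the assumption $\mathrm{EXPTIME}\ne\mathrm{EXPSPACE}$. Third, our formulas are artificial. They rule out general guarantees, and say nothing against the good behaviour of translators on the specifications met in practice.

\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of optimal translation from LTL to B\"uchi automata: the decision problem is EXPSPACE-complete, and it stays hard for almost the largest possible gap. Without any complexity assumption, every polynomial-space translator produces $2^{(1-\eps)n}$ states on some formulas with $n$ subformulas whose minimal automata have polynomial size. Both facts hold already for Until-free and for Release-free formulas. It would be interesting to find natural fragments in which an on-the-fly construction does stay polynomially close to the minimum.

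\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}
We use two known constructions. A formula with $n$ subformulas, and likewise its negation, has a B\"uchi automaton with $2^{O(n)}$ states~\cite{VW94}. The complement of a B\"uchi automaton with $k$ states has one with $2^{O(k^2)}$ states~\cite{SVW87}. In both cases the transitions can be computed on demand in polynomial space.

Enumerate the B\"uchi automata $\A$ over $\Sigma$ by increasing number $k$ of states. Each takes $O(k^2|\Sigma|)$ cells to store. The automaton $\A$ is equivalent to $\lambda$ iff two products are empty: that of $\A$ with the automaton for $\neg\lambda$, and that of the complement of $\A$ with the automaton for $\lambda$. Nonemptiness is checked by guessing a lasso, one state at a time. By Savitch's theorem this takes deterministic space polynomial in $n+k+|\Sigma|$. Output the first equivalent automaton.

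Finally, $\opt(\lambda)\le2^{O(n)}$, and only the at most $n$ propositions occurring in $\lambda$ matter. So the space is exponential.\qed

\subsection{Proof of Lemma~\ref{lem:tables}}
Take a language decidable in space $2^{p(|w|)}$ for a polynomial $p$. Let $\M$ remove a leading machine code and a trailing $10^*$ from its input, and then decide whether the rest is in the language. Map $w$ to $v=\code{\M}\,w\,1\,0^{p(|w|)+j_0}$. For a large enough constant $j_0$, the simulation by $\M_0$ stays within $2^{|v|}-2$ cells. So $w$ is in the language iff $v\in D$.

For the tiles, write a configuration of $\M_0$ as a word of length $2^m$, with a border symbol in the first and last columns and the state attached to the scanned symbol. Let a head that steps onto a border disappear, and let halting configurations repeat. Then each symbol of the next configuration is a fixed function $f_0$ of the three symbols above it. A border stays a border whatever its neighbours are.

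A tile is a triple of symbols. The relation $H$ consists of the pairs $((\alpha,\beta,\gamma),(\beta,\gamma,\delta))$. The relation $V$ holds between $\theta$ and $\theta'$ iff the middle symbol of $\theta'$ is $f_0(\theta)$. A tile is final if its middle symbol carries the accepting state. The row $\rho_v$ lists the triples of the initial configuration, extended by a border symbol on each side. Its entries are clearly computable in space $O(m)$.

If $v\in D$, the triples of the accepting computation form a table without faulty columns. Conversely, take a table without faulty columns. By induction on $j$, the middle symbols of row $j$ spell the $j$-th configuration: $H$ makes each tile agree with its neighbours, and $V$ then determines the middle symbols of the next row. A final tile occurs, so $v\in D$.\qed

\subsection{Proof of Lemma~\ref{lem:scaffold}}
We use a fixed deterministic one-tape machine with $\kappa=O(m)$ cells. The first and last cells hold end markers, which the head never passes. A read-only track holds $v$ and $\ell$ in binary. The machine starts on the left marker.

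It finds the irreducible polynomial defining $\mathbb F$ by trial division. It then loops over $t$, $s$ and $i$, computing $\rho_v[t]$ and the powers $t^i$. All of this fits into $O(m)$ cells. It announces each symbol of $o$ in turn by spending one step in a state reserved for that symbol. At the end it erases its work tracks and returns to the left marker in its initial state, which it uses at no other time. It is then in its initial configuration again.

Let $\Delta$ consist of the tape symbols and the pairs of a state and a tape symbol. A pair whose state announces a symbol is labelled by that symbol. Let $d_0$ be the pair of the initial state and the left marker. Let $\sigma$ be the concatenation of the configurations of one round, each of length $\kappa$. The machine is deterministic and returns to its start, so these configurations are distinct. Hence $|\sigma|\le2^{O(m)}$. Items 1, 2 and 4 are immediate.

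For item 3, let $f$ compute the next symbol of a cell from its present symbol and those of its two neighbours. At an end marker, one of the neighbours in $\sigma^\omega$ belongs to another configuration. The head never passes a marker, so $f$ can ignore that neighbour.\qed

\subsection{Proof of Lemma~\ref{lem:compile}}
For a proposition $p$ let $p^+=p$ and $p^-=\neg p$. Let $(\neg\psi)^\pm=\psi^\mp$. Treat $\wedge$ and $\vee$ by De Morgan's laws.

\paragraph{Jumps.} For a guard $\gamma$, put $\p{stop}=\gamma^+\vee e$ and $\p{go}=\gamma^-\wedge\neg e$. According to the fragment, define
\[
N(\chi)=X\bigl(\p{go}\ U\ (\p{stop}\wedge\chi)\bigr)\qquad\text{or}\qquad N(\chi)=X\bigl(\p{stop}\ R\ (\p{go}\vee\chi)\bigr).
\]
Let $i$ be a position of $u$ other than the last, and let $j>i$ be the first position satisfying $\gamma$ or $e$. This position exists and lies in $u$. By induction, $\p{go}$ holds and $\p{stop}$ fails strictly between $i$ and $j$, while $\p{stop}$ holds and $\p{go}$ fails at $j$. So in both versions $N(\chi)$ holds at $i$ iff $\chi$ holds at $j$. We may therefore put
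\[
(\jump{\gamma}\psi)^+=\neg e\wedge N(\gamma^+\wedge\psi^+),\qquad(\jump{\gamma}\psi)^-=e\vee N(\gamma^-\vee\psi^-).
\]
These formulas are also correct at the last position of $u$.

\paragraph{The atom $\p{diff}$.} Let $u$ be well formed. Index the bits of a word $\beta\in B$ from $0$ to $c-1$, and define
\[
\p{far}^+=X^La,\qquad
\p{far}^-=\bigvee_{0\le h<c}\Bigl(X^{c-h}\p{grp}\ \wedge\bigvee_{\beta\in B,\ \beta_h=0}\ \ \bigwedge_{j:\ \beta_j=1}X^{L+j-h}a\Bigr).
\]
Consider the position carrying $x_i$. There $\p{far}^+$ says $y_i=1$. The formula $X^{c-h}\p{grp}$ holds iff the position has offset $h$ in its group. For this $h$, the innermost conjunction says that the group of $y$ containing $y_i$ has a one wherever $\beta$ does. Both words have exactly $c/2$ ones, so this means that they are equal. Hence $\p{far}^-$ says $y_i=0$. We put
\begin{align*}
\p{diff}^+&=\p{left}\wedge\bigl((a\wedge\p{far}^-)\vee(\neg a\wedge\p{far}^+)\bigr),\\
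\p{diff}^-&=\neg\p{left}\vee(a\wedge\p{far}^+)\vee(\neg a\wedge\p{far}^-).
\end{align*}
These formulas are correct at every position of $u$, and they contain neither $U$ nor $R$.

\paragraph{Size.} The formulas $X^ja$ used above are among the $L+c$ subformulas of $X^{L+c-1}a$. The rest of $\p{diff}^\pm$ has $O_c(1)$ subformulas. Every other subformula of $\psi$ contributes $O(1)$ subformulas. This gives the bound on $|\psi^+|$.

The translation of $\jump{\gamma}\psi$ contains one translation of $\psi$ and three of $\gamma$. By induction, if $\psi$ has guard depth $g$, then the lengths of $\psi^\pm$ are at most $O_c(L)\cdot3^g$ times the length of $\psi$. They can be written out in polynomial time when $g$ is bounded.\qed

\subsection{Proof of Lemma~\ref{lem:form}}
Let $\p{scaf}$ describe the scaffold letters, and let $d\in\Delta$ describe those whose $\Delta$-component is $d$. The formula $\f{Form}$ is the conjunction of the following four parts.

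\begin{enumerate}
\item \emph{Order of the letters.} We require $\Box\Gamma$, $\p{scaf}$, and
\begin{gather*}
\Box\bigl(\p{scaf}\to\nx(\p{scaf}\vee\p{tail})\bigr),\qquad
\Box\bigl(\p{tail}\to\nx(\p{tail}\vee e)\bigr),\\
\Box\bigl(\p{scaf}\wedge\nx\p{tail}\to d_0\wedge\nx\p{blk}\bigr).
\end{gather*}
So the word consists of scaffold letters ending in $d_0$, then tail letters the first of which has the flag $\p{blk}$, then $e$. This part has constant size.

\item \emph{The scaffold.} With $w_0,\ldots,w_\kappa$ from Lemma~\ref{lem:scaffold}, we require
\[
w_0\wedge\nx\bigl(w_1\wedge\nx(\cdots\wedge\nx w_\kappa)\bigr)
\]
and, for all $d,d',d''\in\Delta$,
\[
\Box\bigl(d\wedge\nx d'\wedge\nx^2d''\wedge\nx^{\kappa+1}\p{scaf}\ \to\ \nx^{\kappa+1}f(d,d',d'')\bigr).
\]
This says that the $\Delta$-components form a prefix of $\sigma^\omega$ with more than $\kappa$ letters. The prefix ends in $d_0$, so it is $\sigma^qd_0$ for some $q\ge1$. This part has $O(m)$ subformulas.

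\item \emph{The table.} Let $\p{wrong}$ describe the cells whose content differs from their label, and $\p{final}$ those whose content is a final tile. We require
\[
\neg\jump{d_0\vee\p{wrong}}\p{wrong},\qquad
\Box\bigwedge_{(\theta,\theta')\notin H}\neg\bigl(\theta\wedge\jump{\p{cell}\vee d_0}\theta'\bigr),\qquad
\Diamond\p{final}.
\]
The first formula says that the first row is $\rho_v$. The second checks $H$ within each row, and the third asks for a final tile. This part has constant size.

\item \emph{The tail.} Put $\f{Gap}_1(\chi)=\nx\chi$ and $\f{Gap}_{k+1}(\chi)=\nx(\neg\chi\wedge\f{Gap}_k(\chi))$. Then $\f{Gap}_k(\chi)$ says that the next position satisfying $\chi$ is exactly $k$ steps away. Let $\f{Bal}$ say that the $c$ data bits starting at the current position form a word of $B$. We require
\begin{gather*}
\Box\bigl(\p{blk}\to\p{grp}\wedge\f{Gap}_\ell(\p{blk}\vee e)\bigr),\qquad
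\Box\bigl(\p{grp}\to\f{Bal}\wedge\f{Gap}_c(\p{grp}\vee e)\bigr),\\
\bigwedge_{1\le j\le r}\bigl(\jump{\p{blk}}^j\p{left}\wedge\jump{\p{blk}}^{r+j}\neg\p{left}\bigr),\qquad\neg\jump{\p{blk}}^{2r+1}\true,\\
\Box\bigl(\p{tail}\wedge\nx(\p{tail}\wedge\neg\p{blk})\to(\p{left}\leftrightarrow\nx\p{left})\bigr).
\end{gather*}
So the tail has exactly $2r$ blocks of length $\ell$, divided into groups from $B$, and $\p{left}$ holds exactly on the first $r$ blocks. This part has $O(\ell)+O_{c,r}(1)$ subformulas.
\end{enumerate}

Together these conditions say that the word is well formed. The guard depth is bounded, and for fixed $c$ and $r$ each part can be written out in time polynomial in $\ell+m$.\qed

\end{document}
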